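# A PAC-MDP Agent in Low-Rank Environments with Unknown Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learner is PAC-MDP if, during one uninterrupted life, it acts near-optimally at all but polynomially many timesteps. For environments with rich observations, such as Block MDPs and low-rank MDPs with unknown features, existing guarantees of this kind grow linearly with the number $N$ of hypotheses. We present an agent that is $\varepsilon$-optimal at all but $\tilde O(d^7A^2H^8\varepsilon^{-6}\log^2N)$ timesteps, where $d$ is the rank, $A$ the number of actions, and $H$ the effective horizon. We require only that one hypothesis approximate the optimal action-value function. We assume no resets, mixing, reachability, or Bellman completeness. Our agent lets its hypotheses bet against one another, and explores with probability equal to the share of their wealth at stake. We also show that deterministic agents make $\Omega(N)$ mistakes even at rank one, that the agent must be told $\varepsilon$, and that episodic learnability alone does not imply such a guarantee.

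## 1 Introduction

> *"It were not best that we should all think alike; it is difference of opinion that makes horse-races."* –Mark Twain [1894]

An agent whose hypotheses differ in opinion can settle the matter by experiment. But experiments are costly, and a large hypothesis class contains far too many disputes to settle one at a time. We ask whether an agent can act well at nearly every moment of its life while running very few of them.

We work in discounted Reinforcement Learning (RL) with a single infinite trajectory. A timestep is a *mistake* if the agent's expected discounted reward from then on falls more than $\varepsilon$ short of the best achievable from its current state. A high-probability bound on the lifetime number of mistakes is called the sample complexity of exploration [Kakade, 2003]. An agent with a polynomial bound is called PAC-MDP [Strehl et al., 2009].

Such agents have long been known for small Markov Decision Processes (MDPs). Their standard extension to large ones uses a model that "knows what it knows" (KWIK) [Li et al., 2008], and this handles an unknown representation poorly. With $N$ candidate models, the bounds of Dyagilev et al. [2008], Diuk et al. [2009], and Lattimore et al. [2013] are all linear in $N$, up to logarithms. For a class of image decoders, say, $N$ is exponential in the number of parameters.

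Krishnamurthy et al. [2016] asked for RL whose cost is polynomial in $\log N$ and independent of the number of observations. For *episodic* problems this has been achieved in Block MDPs and, more generally, low-rank MDPs [Jiang et al., 2017; Du et al., 2019; Agarwal et al., 2020], with near-optimal rates in the model-based case [Huang and Cheng, 2026]. Uehara et al. [2022] treat discounting with restarts. Levine et al. [2025] learn a representation from one trajectory, assuming deterministic and communicating latent dynamics. None of these results bounds lifetime mistakes. To our knowledge, it has remained open whether such a bound is possible, even for Block MDPs.

There are two obstacles. An unfamiliar region may first become reachable arbitrarily late, so the agent cannot finish exploring and then retire. And every rare observation may recur infinitely often, so the agent cannot ignore a dispute merely because it seldom arises. Yet each of the $N$ hypotheses may dispute a different rare observation.

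Our approach comes from the Inquisitive Reinforcement Learner (Inq) of Cohen et al. [2019]. Inq follows exploratory "expeditions" with probability proportional to the information it expects from them. The total information is finite, so exploration dies out, and the lack of exploration then certifies that Inq's predictions are accurate. Cohen et al. also observe that an improbable deviation barely affects a policy's value, whereas a commitment can ruin it. Their result is asymptotic. Its proof pays the reciprocal of the true environment's prior weight, which is $N$ for a uniform prior, and Inq's chance of completing an expedition decays exponentially with its length.

Our agent, the Inquisitive Market Maker (IMM), replaces the posterior with a betting market among value functions, and information gain with the volume of bets. Disputes about the current observation are settled by occasional random actions, which are too improbable to count as mistakes. Disputes about what comes next are settled by committed expeditions. A single inequality bounds both the number of expeditions and the number of wrong prices by the total disagreement the expeditions encounter. Low rank makes that total small.

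Several components are borrowed. Market-clearing forecasts appear in defensive forecasting [Vovk et al., 2005] and logical induction [Garrabrant et al., 2016], and hypotheses pay to be tested in Oesterheld et al. [2023]. Krishnamurthy et al. [2016] use agreement about next-state values to make Bellman targets comparable. Our expeditions combine the Bellman test of Jiang et al. [2017], the reweighting of Clarkson [1995], and the sign test of Yatracos [1985]. The new step is to link the market to the expeditions through the exploration probability.

Section 2 sets up the problem, and Section 3 defines IMM. Section 4 proves that it is PAC-MDP. Section 5 gives the lower bounds. Appendix A lists the notation, and Appendix B proves the lemmas.

## 2 Notation

The state space $\mathcal X$ is countable, and there are $A$ actions. At time $t$ the agent sees $x_t$ and picks $a_t$. The pair $(r_t,x_{t+1})$, with $r_t\in[0,1]$, is then drawn from an unknown distribution depending only on $(x_t,a_t)$. We write $P(\cdot|x,a)$ for the law of the next state. The discount is $\gamma\in[0,1)$, and $H:=1/(1-\gamma)$. Values are normalized to $[0,1]$:

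$$Q^*(x,a)=\mathbb E[(1-\gamma)r+\gamma V^*(x')\mid x,a],\qquad V^*(x)=\max_aQ^*(x,a).$$

Let $\mathcal G_t$ be generated by the history $x_1a_1r_1\dots x_t$. Let $\mathcal F_t$ also contain the agent's internal randomness from before step $t$. The agent's value is

$$V^\pi_t:=\mathbb E\Big[(1-\gamma)\sum_{j\ge0}\gamma^jr_{t+j}\Bigm|\mathcal G_t\Big],$$

and $t$ is an *$\varepsilon$-mistake* if $V^*(x_t)-V^\pi_t>\varepsilon$. Our upper bound and its proof are unchanged if values are conditioned on $\mathcal F_t$ instead. With $\Delta_t:=V^*(x_t)-Q^*(x_t,a_t)\in[0,1]$, telescoping gives

$$V^*(x_t)-V_t^\pi=\mathbb E\Big[\sum_{j\ge0}\gamma^j\Delta_{t+j}\Bigm|\mathcal G_t\Big].\tag{1}$$

The MDP has *rank at most $d$* if the distributions $P(\cdot|x,a)$ span a space of dimension at most $d$. The agent knows $d$, but not this space.

Let $\mathcal U$ be the closed convex hull of these distributions, a compact set. We write $u(\varphi)$ for the mean of a function $\varphi$ under $u$. Choose a basis $\psi_1,\psi_2,\ldots\in\mathcal U$ of the span with the largest absolute determinant, known as a barycentric spanner [Awerbuch and Kleinberg, 2004]. By Cramer's rule, the coordinates $\alpha(u)$ of any $u\in\mathcal U$ lie in $[-1,1]$. Put $\theta(\varphi):=(\psi_i(\varphi))_i$, and pad both vectors with zeros if necessary. Then for $u\in\mathcal U$ and $\varphi:\mathcal X\to[-1,1]$,

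$$u(\varphi)=\langle\alpha(u),\theta(\varphi)\rangle,\qquad\|\alpha(u)\|^2\le d,\qquad\|\theta(\varphi)\|^2\le d.\tag{2}$$

The agent is given a class $\mathcal Q$ of $N\ge2$ *hypotheses*, each a function from state-action pairs to $[0,1]$. For $g\in\mathcal Q$, let $\pi_g$ be a fixed deterministic greedy policy. Let $V_g(x):=\max_ag(x,a)$ be the value that $g$ claims, and let $U_g(x)$ be the true value of $\pi_g$. The Bellman residual of $g$ is

$$\mathcal E_g(x):=V_g(x)-\mathbb E[(1-\gamma)r+\gamma V_g(x')\mid x,\pi_g(x)].$$

Let $u^g$ be the law of the state reached by starting from $u$ and following $\pi_g$ for $j$ steps, where $j\ge0$ has probability $(1-\gamma)\gamma^j$. The map $u\mapsto u^g$ is linear and preserves $\mathcal U$. Telescoping again,

$$u(V_g-U_g)=H\,u^g(\mathcal E_g).\tag{3}$$

The symbol $\tilde O$ hides powers of logarithms of $d$, $A$, $H$, $1/\varepsilon$, $1/\delta$, and $\ln N$.

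## 3 Inquisitive Market Maker

We begin with the constants, and then describe the market and the expeditions. Given $\varepsilon,\delta\in(0,1)$, set $\kappa:=\varepsilon/(24H)$ and $\delta_0:=\varepsilon\delta/(8H)$. Let $\beta$ be the largest of $\frac12,\frac14,\dots$, and then let $J$ be the least positive integer, such that

$$112\,d\beta\ln\Big(1+\frac{8d}{\kappa\beta}\Big)\le\kappa,\qquad2^J\ge\Big(1+\frac{10dJ^2H^2}{\beta^2}\Big)^d.\tag{4}$$

Define

$$\tau:=\frac{\beta}{H\sqrt{10J}},\qquad B:=\Big\lceil\frac{J+\log_2N}{\beta}\Big\rceil,\qquad m:=\Big\lceil\frac4\beta\log_2\frac{4B}{\delta_0}+\frac{8(d+1)}\beta\log_2\frac{13}\beta\Big\rceil,$$

$$L:=\ln\frac{18BmN^2}{\delta_0},\qquad n:=\Big\lceil\frac{4mAL}{\tau^2}\Big\rceil,\qquad K:=nB.$$

Since $J\ge4$, we have $\tau<\beta/6\le\kappa/6$, and hence $K>144L/\kappa^2$. Note that $\tau$ does not depend on $N$.

IMM maintains an *active set* $G\subseteq\mathcal Q$, initially all of $\mathcal Q$. It also maintains a distribution $w$ of *wealth* on $G$, initially uniform. A timestep outside an expedition is a *market step*.

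**Definition 1.** *Let $s(z):=\operatorname{sgn}(z)\min\{1,\max\{0,|z|/\kappa-4\}\}$. At a market step $t$, the price $q_t(a)$ of action $a$ is the least $q\in[0,1]$ such that*

$$\sum_{g\in G}w_t(g)\,s\big(g(x_t,a)-q\big)=0.\tag{5}$$

The sum is continuous in $q$, nonnegative at $0$, and nonpositive at $1$, so the price exists. A hypothesis stakes nothing if it is within $4\kappa$ of the price, and takes a full position if it is at least $5\kappa$ away.

With probability $\kappa$, IMM chooses $a_t$ uniformly. Otherwise it chooses an action of highest price. The *stake* of $g$ is then $s_t(g):=s(g(x_t,a_t)-q_t(a_t))$.

**Definition 2.** *The exploration probability is the volume of bets,*

$$\rho_t:=\sum_{g\in G}w_t(g)\,|s_t(g)|.$$

*Before seeing $(r_t,x_{t+1})$, IMM draws $I_t\sim\mathrm{Bernoulli}(\rho_t)$. If $I_t=1$, it launches an expedition, which will start from $x_{t+1}$.*

In either case the bets are settled. Each hypothesis is paid against *its own* Bellman target, less a fee:

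$$y_t(g):=s_t(g)\big[(1-\gamma)r_t+\gamma V_g(x_{t+1})-q_t(a_t)\big]-\kappa|s_t(g)|,$$

$$w_{t+1}(g)\propto w_t(g)\Big(1+\frac\kappa6\,y_t(g)\Big).\tag{6}$$

A false hypothesis can profit by making an extravagant claim about the next state. But the more wealth stands behind such bets, the more likely an expedition is to investigate.

Expeditions are grouped into *campaigns* of $n$ consecutive expeditions, which may be far apart in time. Each hypothesis has a *priority*, initially $1$, which is separate from its wealth. Let $G_b$ be the active set during campaign $b$. When that campaign opens, IMM draws a *panel* $f_{b,1},\dots,f_{b,m}$ independently from $G_b$, with probabilities proportional to priority.

**Definition 3.** *An expedition in campaign $b$, starting from a state $z$, draws $\iota$ uniformly from $\{1,\dots,m\}$. At each step, with probability $\gamma$, it follows $\pi_{f_{b,\iota}}$ and continues. Otherwise it takes a uniform action and ends. We denote its last transition by $(z',a,r,z'')$.*

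Let $\sigma_{g,g'}:=\operatorname{sgn}(V_g-V_{g'})$. When a campaign is complete, IMM computes the following averages over its expeditions, for all $i\le m$ and $g,g'\in\mathcal Q$:

$$
\begin{aligned}
\hat V_b(g)&:=\operatorname{avg}\ V_g(z),\\
\hat E_b(i,g)&:=\operatorname{avg}\ mA\,\mathbf 1\{\iota=i,\ a=\pi_g(z')\}\,\big[V_g(z')-(1-\gamma)r-\gamma V_g(z'')\big],\\
\hat S_b(i,g,g')&:=\operatorname{avg}\ mA\,\mathbf 1\{\iota=i,\ a=\pi_{f_{b,i}}(z')\}\,\sigma_{g,g'}(z)\big[V_g(z)-r\big].
\end{aligned}
$$

The *leader* $f_b:=f_{b,i_b}$ is a panel member maximizing $\hat V_b$. IMM then *reviews* every $g\in G_b$:

- **(R1)** If $\hat V_b(g)>\hat V_b(f_b)+2\tau$, the priority of $g$ is doubled.
- **(R2)** If $|\hat E_b(i_b,g)|>2\tau$, then $g$ is removed from $G$.
- **(R3)** If $\sum_{j\le b}\hat S_j(i_j,g,g')>6\beta B$ for some $g'\in\mathcal Q$, then $g$ is removed from $G$.

The first two rules make most leaders nearly optimal. The third uses the leaders' returns to discard inaccurate hypotheses, whether optimistic or pessimistic.

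**Algorithm 1: Inquisitive Market Maker's Policy**

1. Draw the first panel. Then repeat steps 2 to 6.
2. Compute the prices (5), and choose $a_t$ as above.
3. Draw $I_t\sim\mathrm{Bernoulli}(\rho_t)$.
4. Observe $(r_t,x_{t+1})$, and update the wealth by (6).
5. If $I_t=1$, run one expedition.
6. If this completes a campaign, apply (R1)–(R3), renormalize the wealth on $G$, and draw a new panel.

If $G$ becomes empty, or if a $K$th expedition is launched, IMM *gives up* and takes a fixed action at all later timesteps. We will see that this is unlikely.

## 4 Polynomial Sample Complexity of Exploration

We state the main theorem, explain the lemmas on which it rests, and then prove it.

**Theorem 4 (PAC-MDP).** *Suppose the MDP has rank at most $d$, and some $g^*\in\mathcal Q$ satisfies $\|g^*-Q^*\|_\infty\le\tau/2$. With probability at least $1-\delta$, the number of $\varepsilon$-mistakes that IMM ever makes is at most*

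$$\Big\lceil\frac{24AHK}{\kappa\varepsilon}\Big\rceil\Big\lceil\log_2\frac2\delta\Big\rceil=\tilde O\Big(\frac{d^6A^2H^8\,(d+\ln N)\ln N}{\varepsilon^6}\Big).$$

For an expedition launched at time $t$, the *starting law* is $P(\cdot|x_t,a_t)$. Let $\bar u_b\in\mathcal U$ be the average starting law in campaign $b$. The agent cannot choose $\bar u_b$, and it may depend on the panel. The first lemma says that the estimates are accurate and the panel is representative nonetheless.

**Lemma 5.** *With probability at least $1-\frac56\delta_0$, every completed campaign $b$ satisfies the following.*

*(i) For all $i,g,g'$, the statistics $\hat V_b(g)$, $\hat E_b(i,g)$, and $\hat S_b(i,g,g')$ are within $\tau$ of, respectively,*

$$\bar u_b(V_g),\qquad\bar u_b^{f_{b,i}}(\mathcal E_g),\qquad\bar u_b\big(\sigma_{g,g'}(V_g-U_{f_{b,i}})\big).$$

*(ii) For every $u\in\mathcal U$, the hypotheses $g\in G_b$ with $u(V_g)>\max_iu(V_{f_{b,i}})$ hold at most a $\beta$ fraction of the priority in $G_b$ before the review.*

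Call this event $\Omega_1$. All lemmas are proved in Appendix B. Next, the survivors of a review agree with $g^*$ where expeditions have started.

**Lemma 6.** *On $\Omega_1$, $g^*$ is never removed, and every $g$ that survives review $b$ satisfies*

$$\sum_{j\le b}\bar u_j\big(|V_g-V_{g^*}|\big)\le12\beta B.$$

At a market step, we measure what remains to be learned about the next state by

$$D_t:=\max_{g\in G}\ \mathbb E\big[\,|V_g(x')-V_{g^*}(x')|\bigm|x_t,a_t\big].$$

The following budget plays the part that the entropy of the prior plays for Inq.

**Lemma 7.** *On $\Omega_1$, $\ \sum_tI_tD_t\le\kappa K/4$.*

Sums of market quantities always run over market steps. The agent cannot compute $D_t$. However, (5) implies that the hypotheses can profit collectively only by disagreeing about the next state. Their expected aggregate profit before fees is at most $\rho_tD_t$. Because IMM explores with probability exactly $\rho_t$, this is also the expected charge to the budget. That is the reason for our central lemma.

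**Lemma 8.** *With probability at least $1-e^{-L}$, for every $T$ such that $g^*$ is active through time $T$,*

$$\frac\kappa2\sum_{t\le T}I_t+\kappa\sum_{t\le T}|s_t(g^*)|\ \le\ \frac{36L}\kappa+\sum_{t\le T}I_tD_t.$$

Call $t$ *sound* if it is a market step and $|g^*(x_t,a)-q_t(a)|<5\kappa$ for every $a$. Let $\chi_t$ be the indicator that $t$ is not sound. It is $\mathcal F_t$-measurable.

**Lemma 9.** *With probability at least $1-\delta_0$, IMM never gives up, and $\sum_t\chi_t\le M:=3AK/\kappa$.*

It remains to account for timesteps whose value is low because an unsound step is likely to follow.

*Proof of Theorem 4.* At a sound step, every price is within $5\kappa+\tau/2$ of $Q^*$. An action of highest price therefore has $\Delta_t\le11\kappa$. The uniform action adds at most $\kappa$ in expectation, and $12\kappa=\varepsilon/(2H)$. So at every timestep,

$$\mathbb E[\Delta_t\mid\mathcal F_t]\le\frac{\varepsilon}{2H}+\chi_t.\tag{7}$$

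Let $\Omega$ be the event $\sum_t\chi_t\le M$, and put $W_t:=\mathbf 1_\Omega\sum_{j\ge0}\gamma^j\chi_{t+j}$. Then $\sum_tW_t\le HM$ on every trajectory. Now

$$
\begin{aligned}
V^*(x_t)-V^\pi_t
&\overset{(a)}=\mathbb E\Big[\sum_{j\ge0}\gamma^j\Delta_{t+j}\Bigm|\mathcal G_t\Big]\\
&\overset{(b)}\le\frac\varepsilon2+\mathbb E\Big[\sum_{j\ge0}\gamma^j\chi_{t+j}\Bigm|\mathcal G_t\Big]\\
&\overset{(c)}\le\frac\varepsilon2+H\Pr(\Omega^c\mid\mathcal G_t)+\mathbb E[W_t\mid\mathcal G_t].
\end{aligned}
$$

(a) is (1). (b) uses (7) and $\mathcal G_t\subseteq\mathcal F_{t+j}$. (c) bounds the sum by $H$ outside $\Omega$.

By Doob's maximal inequality and Lemma 9, the probability that the middle term ever exceeds $\varepsilon/4$ is at most $4H\delta_0/\varepsilon=\delta/2$. If it never does, every mistake satisfies $\mathbb E[W_t\mid\mathcal G_t]>\varepsilon/4$. Call a timestep with this last property *marked*.

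For any $(\mathcal G_t)$-stopping time $T$, the conditional expected number of marked steps after $T$ is at most

$$\frac4\varepsilon\,\mathbb E\Big[\sum_{t>T}W_t\Bigm|\mathcal G_T\Big]\le\frac{4HM}\varepsilon.$$

Let $C:=\lceil8HM/\varepsilon\rceil$. By Markov's inequality, $C$ further marked steps occur with conditional probability at most $\frac12$. Apply this at the start and after each block of $C$ marked steps. The probability of at least $jC$ marked steps is then at most $2^{-j}$. Taking $j=\lceil\log_2(2/\delta)\rceil$ proves the explicit bound.

Finally, (4) gives $1/\beta=\tilde O(dH/\varepsilon)$ and $J=\tilde O(d)$. Hence $m=\tilde O(d/\beta)$, $n=\tilde O(d^2AH^2\beta^{-3}\ln N)$, and $B=\tilde O((d+\ln N)/\beta)$. Thus $K=\tilde O(d^6AH^6\varepsilon^{-4}(d+\ln N)\ln N)$, which gives the stated order. ∎

The tolerance in Theorem 4 lets us discretize continuous parameters. Recall that a Block MDP has $S$ latent states. Mean rewards and latent transitions depend only on the latent state and the action. Each latent state emits an observation from its own unknown distribution, and an unknown decoder maps the observation back to the latent state.

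**Corollary 10.** *The sample complexity of exploration is polynomial in $A$, $H$, $1/\varepsilon$, $\ln(1/\delta)$, and the following quantities.*

1. *$S$ and $\ln|\Phi|$, for Block MDPs with decoder in a known finite class $\Phi$.*
2. *$d$ and $\ln|\mathcal M|$, for rank-$d$ MDPs in a known finite model class $\mathcal M$.*
3. *$d$ and $\ln|\Phi|$, when $P(x'|x,a)=\langle\phi(x,a),\nu(x')\rangle$ in $\mathbb R^d$, with $\phi$ in a known finite class $\Phi$, unknown $\nu$, and known mean reward $\bar r$. Here we use the usual normalization: $\|\phi\|\le1$, and $\|\sum_{x'}\nu(x')v(x')\|\le\sqrt d$ for all $v:\mathcal X\to[0,1]$.*

*Proof.* In case 1 the rank is at most $S$, and $Q^*$ is an $S\times A$ table composed with the decoder. Rounding its entries to multiples of $\tau/2$ gives $\ln N\le\ln|\Phi|+SA\ln(1+2/\tau)$. In case 2, take the models' optimal action-value functions. In case 3, $Q^*=(1-\gamma)\bar r+\gamma\langle\phi,\omega\rangle$ for some $\|\omega\|\le\sqrt d$. Take a $\tau/2$-cover of that ball and clip the resulting functions to $[0,1]$. Then $\ln N\le\ln|\Phi|+d\ln(1+4\sqrt d/\tau)$. ∎

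These guarantees are statistical. IMM enumerates its hypotheses, and we do not claim that the exponents are optimal. Like every PAC-MDP bound, Theorem 4 measures the agent from wherever it finds itself, so it offers no protection against traps.

## 5 Lower Bounds

IMM randomizes, it is told $\varepsilon$, and it relies on more than episodic learnability. One family of environments shows that none of these features can be dropped.

Fix $\ell\ge1$, and let $\gamma=1-1/(2\ell)$. Time is divided into rounds of $\ell$ steps. Each round has a fresh uniform label in $\{1,\dots,N\}$. There are two actions, *quit* and *persist*. The state records the label, the position in the round, and whether the agent has quit in this round.

Quitting pays $1/(4\ell)$ at that step and at every remaining step of the round. In the environment $\mu_0$, persisting before having quit pays $0$. For $1\le i\le N$, the environment $\mu_i$ differs in one respect: persisting throughout a round labelled $i$ pays $1$ at the last step.

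When $\ell=1$ these MDPs have rank one. For a given agent, let $C(\varepsilon)$ be the least integer such that, in each of $\mu_0,\dots,\mu_N$, it makes at most $C(\varepsilon)$ $\varepsilon$-mistakes with probability at least $9/10$. Set $C(\varepsilon)=\infty$ if there is none.

**Theorem 11.**

1. *If $\ell=1$, every deterministic agent has $C(1/16)\ge4N/5$.*
2. *If $\ell=1$, every agent with $C(1/16)=c<\infty$ has $C\big(\frac1{20(c+1)}\big)\ge2N/5$.*
3. *For every $\ell$, every agent has $C\big(\frac1{16\ell^2}\big)+1\ge\frac25\min\{N,2^\ell\}$.*

*Proof.* Fix $p\in(0,\frac12]$. Let $c:=C(1/(16\ell^2))$ and $c':=C(p/(8\ell^2))$, which we may assume finite. Call a step *bold* if the agent has not yet quit in the round and, given the history, persists with probability greater than $p$.

In $\mu_0$, persisting at such a state has $\Delta_t=1/(8\ell^2)$. By (1), every bold step is a $p/(8\ell^2)$-mistake. So with probability at least $9/10$ there are at most $c'$ bold steps. Averaging over labels, some label $i$ has probability at most $1/10+c'/N$ of ever seeing a bold step.

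Let $E$ be the event that each of the first $c+1$ rounds labelled $i$ contains a quit and no bold step. In any one round, the probability of persisting throughout with no bold step is at most $p^\ell$. Hence

$$\Pr\nolimits_{\mu_0}(E)\ge\frac9{10}-\frac{c'}N-(c+1)p^\ell.$$

The event $E$ has the same probability in $\mu_i$, because the two environments agree until the agent persists throughout a round labelled $i$.

In $\mu_i$, quitting at the start of such a round has $\Delta_t\ge(1-\gamma)(\gamma^{\ell-1}-\frac14)>1/(8\ell)$. A first step that is not bold is therefore a $1/(16\ell^2)$-mistake. So $E$ entails $c+1$ mistakes, and its probability is at most $1/10$. We conclude that

$$\frac{c'}N+(c+1)p^\ell\ge\frac45.\tag{8}$$

Part 3 follows from $p=\frac12$, for which $c'=c$. Part 2 follows from $p=2/(5(c+1))$. For part 1, take $p=\frac12$. A deterministic agent cannot persist without being bold, so the second term of (8) is absent. ∎

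Part 1 and Theorem 4 give an exponential separation between deterministic and randomized agents. The class with $\ell=1$ is essentially the singleton class, on which KWIK learners need $\Omega(N)$ abstentions [Li et al., 2008]. So efficient KWIK learnability is not necessary for PAC-MDP learning.

Part 2 shows that no single agent has a bound polynomial in $1/\varepsilon$ and $\log N$ at all accuracies simultaneously.

In part 3, a round can be treated as a two-armed contextual bandit: quit at once, or persist throughout. Exp4 [Auer et al., 2002] then has regret $O(\sqrt{T\log N})$ over $T$ rounds. Yet for $N=2^\ell$, every agent's sample complexity of exploration is exponential in the horizon. So Theorem 4 cannot follow from a general conversion of episodic guarantees.

## 6 Conclusion

Block MDPs and low-rank MDPs with unknown features admit PAC-MDP agents whose sample complexity is polylogarithmic in the number of hypotheses. The mechanism is inquisitive exploration without a probabilistic model of the environment. When the probability of an expedition equals the volume of bets, one finite budget limits both how often the agent explores and how often it is wrong.

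Two questions seem most worthwhile. The first is whether the mistake bound can approach the best episodic rates, ideally using an optimization oracle in place of enumeration. The second is which structural conditions characterize PAC-MDP learnability. Theorem 11 shows that the answer differs from the episodic one.

# Appendices

## A Definitions and Notation – Quick Reference

| Symbol | Meaning |
|---|---|
| $V_g,\ U_g,\ \mathcal E_g$ | claimed value, true greedy value, and Bellman residual of $g$ |
| $\mathcal U,\ u^g$ | hull of the next-state laws; discounted occupancy of $\pi_g$ from $u$ |
| $\alpha(u),\ \theta(\varphi)$ | coordinates in (2) |
| $w_t,\ q_t,\ s_t,\ y_t$ | wealth, price, stake, and profit |
| $\rho_t,\ I_t$ | probability and indicator of launching an expedition |
| $D_t$ | largest expected next-state disagreement with $g^*$ |
| $G_b,\ f_b,\ \bar u_b$ | active set, leader, and average starting law of campaign $b$ |
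| $m,\ n$ | panel size; expeditions per campaign |
| $B,\ K$ | limits on campaigns and on expeditions |
| $\kappa,\ \beta,\ \tau$ | accuracy scales of the prices, the leaders, and the estimates |

## B Proofs of Lemmas

We use one concentration inequality throughout. Let $Z_1,Z_2,\dots$ be adapted, let $\mathbb E_j$ denote expectation given the past before $Z_j$, and suppose $\lambda>0$ and $\lambda|Z_j|\le1$. With probability at least $1-e^{-L}$, for all $k$,

$$\sum_{j\le k}Z_j\le\sum_{j\le k}\big(\mathbb E_jZ_j+\lambda\,\mathbb E_jZ_j^2\big)+\frac L\lambda.\tag{9}$$

Indeed, $e^z\le1+z+z^2$ for $z\le1$. So $\exp\sum_{j\le k}(\lambda Z_j-\lambda\mathbb E_jZ_j-\lambda^2\mathbb E_jZ_j^2)$ is a supermartingale, and Ville's inequality applies.

If $Z_j\in[0,1]$, applying (9) to $-Z_j$ with $\lambda=\frac12$ gives, with the same probability and for all $k$,

$$\sum_{j\le k}\mathbb E_jZ_j\le2\sum_{j\le k}Z_j+4L.\tag{10}$$

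### Proof of Lemma 5

**(i)** Condition on everything up to and including a launch, and let $u$ be the starting law. The launch was decided before the starting state was seen, so $z\sim u$. Given $\iota=i$, we have $z'\sim u^{f_{b,i}}$, and $a$ is uniform and independent of $(z,z')$. Moreover, given $z$ and $\iota=i$,

$$\mathbb E\big[A\,\mathbf 1\{a=\pi_{f_{b,i}}(z')\}\,r\big]=U_{f_{b,i}}(z).$$

The three kinds of summand therefore have conditional means

$$u(V_g),\qquad u^{f_{b,i}}(\mathcal E_g),\qquad u\big(\sigma_{g,g'}(V_g-U_{f_{b,i}})\big).$$

These are linear in $u$, so their campaign averages are the stated targets.

Each summand has absolute value at most $mA$ and conditional second moment at most $mA$. Set the summands of expeditions that are never run to zero. Apply (9) to both signs with $\lambda=\tau/(2mA)$. The error of each average is at most

$$\frac\tau2+\frac{2mAL}{n\tau}\le\tau.$$

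There are at most $3mN^2$ statistics per campaign and at most $B$ campaigns. The total failure probability is at most $6BmN^2e^{-L}=\delta_0/3$.

**(ii)** We use the following theorem of Blumer et al. [1989]. For a set family of VC dimension at most $v$, an i.i.d. sample of size at least

$$\max\Big\{\frac4\beta\log_2\frac2{\delta'},\ \frac{8v}\beta\log_2\frac{13}\beta\Big\}$$

meets every member of probability greater than $\beta$, with probability at least $1-\delta'$.

By (2), the sets $\{g:u(V_g)>c\}$, for $u\in\mathcal U$ and $c\in\mathbb R$, are cut out by affine inequalities in $\theta(V_g)\in\mathbb R^d$. Their VC dimension is at most $d+1$. Apply the theorem to each panel, conditionally on the past, with $\delta'=\delta_0/(2B)$. For every $u$, the panel misses the set with $c=\max_iu(V_{f_{b,i}})$. That set therefore has at most a $\beta$ fraction of the priority. The total failure probability is at most $\delta_0/2$. ∎

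### Proof of Lemma 6

We use induction on $b$. Suppose campaign $b$ is completed and $g^*\in G_b$. For $j\le b$, write

$$v_j:=\bar u_j^{f_j},\qquad R_j:=\bar u_j(V^*-U_{f_j})\in[0,1].$$

We first show that $\sum_{j\le b}R_j\le5\beta B$, by setting aside two kinds of campaign.

*Campaigns that double the priority of $g^*$.* If (R1) doubles $g$ in campaign $j$, Lemma 5(i) gives

$$\bar u_j(V_g)>\hat V_j(f_j)+\tau\ge\max_i\bar u_j(V_{f_{j,i}}).$$

By Lemma 5(ii), each application of (R1) multiplies the total active priority by at most $1+\beta$. Removals only decrease it. After (R1) in campaign $b$, the priority of $g^*$ is thus at most $N(1+\beta)^b$. So it has been doubled at most $\log_2N+2\beta B$ times.

*Campaigns with $v_j(\mathcal E_{f_j})>\beta/H$.* Suppose there are $J$ of these, $j_1<\dots<j_J$. Put $\alpha_k:=\alpha(v_{j_k})$ and $\theta_k:=\theta(\mathcal E_{f_{j_k}})$. Then $\langle\alpha_k,\theta_k\rangle^2>10J\tau^2$. The leader $f_{j_k}$ passed (R2) in all earlier campaigns, so $|\langle\alpha_l,\theta_k\rangle|\le3\tau$ for $l<k$. Let

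$$\Sigma_k:=\frac{\tau^2}d\,\mathrm{Id}+\sum_{l\le k}\alpha_l\alpha_l^\top.$$

Then $\theta_k^\top\Sigma_{k-1}\theta_k\le\tau^2+9J\tau^2\le10J\tau^2$. By Cauchy–Schwarz, $\alpha_k^\top\Sigma_{k-1}^{-1}\alpha_k>1$. Each step therefore more than doubles the determinant, so $\det\Sigma_J/\det\Sigma_0>2^J$.

On the other hand, the AM–GM inequality for the eigenvalues gives

$$\frac{\det\Sigma_J}{\det\Sigma_0}\le\Big(1+\frac{Jd}{\tau^2}\Big)^d=\Big(1+\frac{10dJ^2H^2}{\beta^2}\Big)^d.$$

This contradicts (4). So there are fewer than $J$ such campaigns.

*All other campaigns.* Here

$$
\begin{aligned}
R_j&\overset{(a)}\le\frac\tau2+\bar u_j(V_{g^*}-V_{f_j})+\bar u_j(V_{f_j}-U_{f_j})\\
&\overset{(b)}\le\frac\tau2+4\tau+H\,v_j(\mathcal E_{f_j})\ \overset{(c)}\le\ 2\beta.
\end{aligned}
$$

(a) uses the assumption on $g^*$. (b) uses Lemma 5(i), the fact that $g^*$ was not doubled, and (3). (c) uses $v_j(\mathcal E_{f_j})\le\beta/H$ and $\tau<\beta/6$.

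Adding the three contributions,

$$\sum_{j\le b}R_j\le(\log_2N+2\beta B)+J+2\beta B\le5\beta B.$$

Since $U_{f_j}\le V^*$ at every state, this also bounds an absolute error:

$$\sum_{j\le b}\bar u_j\big(|V_{g^*}-U_{f_j}|\big)\le5\beta B+\frac{B\tau}2.\tag{11}$$

We can now check that $g^*$ survives. The Bellman equation for $Q^*$ gives $|\mathcal E_{g^*}|\le(1+\gamma)\tau/2\le\tau$. So $|\hat E_b(i_b,g^*)|\le2\tau$, and $g^*$ passes (R2). By (11) and Lemma 5(i), for every $g'$,

$$\sum_{j\le b}\hat S_j(i_j,g^*,g')\le5\beta B+\tfrac32B\tau\le6\beta B.$$

So $g^*$ passes (R3), which completes the induction.

Finally, let $g$ survive review $b$. At every state,

$$|V_g-V_{g^*}|\le\sigma_{g,g^*}(V_g-U_{f_j})+|V_{g^*}-U_{f_j}|.$$

Integrate against $\bar u_j$ and sum over $j\le b$. By (R3) with $g'=g^*$ and Lemma 5(i), the first terms total at most $6\beta B+B\tau$. The second terms are bounded by (11). The sum is at most $12\beta B$. ∎

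### Proof of Lemma 7

This is an $\ell_1$ potential bound in the spirit of Liu et al. [2022]. We give a direct proof.

Number the launches $k=1,2,\dots$; there are at most $K$. Let $u_k$ be the starting law of launch $k$, and let $D_{(k)}$ be the value of $D_t$ at that launch. Choose an active $g_k$ attaining the maximum, and put $\varphi_k:=|V_{g_k}-V_{g^*}|$. Thus $u_k(\varphi_k)=D_{(k)}$. We have

$$\sum_{j\le k}u_j(\varphi_k)\le12\beta Bn+n\le13\beta K,\qquad0\le u_j(\varphi_k)\le D_{(j)}\quad(j\le k).\tag{12}$$

The first statement uses Lemma 6 for the completed campaigns, the bound $n$ for the current one, and $\beta B\ge1$. The second holds because the active set only shrinks, so $g_k$ was active at launch $j$.

Launches with $D_{(k)}\le\kappa/8$ contribute at most $\kappa K/8$. Let $\mathcal K$ be the set of the other launches. For $k\in\mathcal K$, put

$$\xi_k:=\frac{\alpha(u_k)}{\sqrt{D_{(k)}}},\qquad\theta_k:=\theta(\varphi_k),\qquad\Sigma_k:=\frac{\beta K}d\,\mathrm{Id}+\sum_{j\in\mathcal K,\ j\le k}\xi_j\xi_j^\top.$$

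By (2) and (12),

$$\theta_k^\top\Sigma_k\theta_k\le\beta K+\sum_{j\in\mathcal K,\ j\le k}\frac{u_j(\varphi_k)^2}{D_{(j)}}\le14\beta K.$$

Therefore

$$
\begin{aligned}
\sum_{k\in\mathcal K}D_{(k)}=\sum_{k\in\mathcal K}\langle\xi_k,\theta_k\rangle^2
&\overset{(a)}\le14\beta K\sum_{k\in\mathcal K}\xi_k^\top\Sigma_k^{-1}\xi_k\\
&\overset{(b)}\le14\beta K\sum_{k\in\mathcal K}\ln\frac{\det\Sigma_k}{\det(\Sigma_k-\xi_k\xi_k^\top)}\\
&\overset{(c)}\le14\beta Kd\,\ln\Big(1+\frac{8d}{\kappa\beta}\Big)\ \overset{(d)}\le\ \frac{\kappa K}8.
\end{aligned}
$$

(a) is Cauchy–Schwarz. (b) uses $\det(\Sigma-\xi\xi^\top)=(1-\xi^\top\Sigma^{-1}\xi)\det\Sigma$ and $z\le-\ln(1-z)$. (c) telescopes, and applies AM–GM with $\|\xi_k\|^2\le8d/\kappa$ and $|\mathcal K|\le K$. (d) is (4). ∎

### Proof of Lemma 8

At a market step, let $\mathbb E_t$ condition on $\mathcal F_t$ and $a_t$. This determines the stakes, $\rho_t$, and $D_t$. Write

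$$e_t:=|s_t(g^*)|,\qquad y_t^*:=y_t(g^*),\qquad\bar y_t:=\sum_{g\in G}w_t(g)\,y_t(g).$$

The formulas for $s_t(g^*)$ and $y_t(g^*)$ make sense whether or not $g^*$ is active. Targets and prices lie in $[0,1]$, so $|y_t^*|\le2e_t$ and $|\bar y_t|\le2\rho_t$.

The conditional mean of the Bellman target of $g^*$ is within $\tau\le\kappa$ of $g^*(x_t,a_t)$. When $e_t>0$, the latter differs from the price by more than $4\kappa$, in the direction of the stake. After the fee,

$$\mathbb E_ty_t^*\ge(4\kappa-\kappa-\kappa)e_t=2\kappa e_t.\tag{13}$$

By (5), $\sum_gw_t(g)s_t(g)=0$. So in $\bar y_t$, any part of the target that is common to all hypotheses cancels, and

$$\bar y_t=\gamma\sum_{g\in G}w_t(g)s_t(g)\big[V_g(x_{t+1})-V_{g^*}(x_{t+1})\big]-\kappa\rho_t.$$

It follows that

$$\mathbb E_t\bar y_t\le\rho_t(D_t-\kappa).\tag{14}$$

Define $Z_t:=\bar y_t-y_t^*+I_t(\kappa/2-D_t)$ at market steps, and $Z_t:=0$ otherwise. Since $\mathbb E_tI_t=\rho_t$, the terms in $D_t$ cancel, and (13) and (14) give

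$$\mathbb E_tZ_t\le-\frac\kappa2\rho_t-2\kappa e_t.$$

Also $|Z_t|\le2\rho_t+2e_t+I_t\le5$, so $\mathbb E_tZ_t^2\le15\rho_t+10e_t$. Apply (9) with $\lambda=\kappa/30$. With probability at least $1-e^{-L}$, for all $T$,

$$\sum_{t\le T}Z_t\le-\frac{5\kappa}3\sum_{t\le T}e_t+\frac{30L}\kappa.\tag{15}$$

Now let $\eta:=\kappa/6$, and suppose $g^*$ is active through time $T$. Its wealth starts at $1/N$ and never exceeds $1$. A market step multiplies it by $(1+\eta y_t^*)/(1+\eta\bar y_t)$, and removing other hypotheses can only increase it. Since $z-z^2\le\ln(1+z)\le z$ for $|z|\le\frac12$, and $(y_t^*)^2\le4e_t$,

$$\ln N\ge\sum_{t\le T}\big(\eta y_t^*-4\eta^2e_t-\eta\bar y_t\big).$$

Using $\ln N\le L$, this becomes

$$\sum_{t\le T}(\bar y_t-y_t^*)\ge-\frac{6L}\kappa-\frac{2\kappa}3\sum_{t\le T}e_t.\tag{16}$$

Subtracting (16) from (15) gives

$$\sum_{t\le T}I_t\Big(\frac\kappa2-D_t\Big)\le-\kappa\sum_{t\le T}e_t+\frac{36L}\kappa,$$

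which is the claim. ∎

### Proof of Lemma 9

Work on $\Omega_1$ and the event of Lemma 8. By Lemma 6, $g^*$ stays active, so $G$ is never empty. Since $K>144L/\kappa^2$, Lemmas 7 and 8 give, for every $T$,

$$\frac12\sum_{t\le T}I_t+\sum_{t\le T}|s_t(g^*)|\le\frac{36L}{\kappa^2}+\frac K4<\frac K2.\tag{17}$$

So a $K$th expedition is never launched, and IMM never gives up. Two kinds of unsound step remain.

At an unsound market step, $g^*$ would take a full position on some action. That action is chosen with probability at least $\kappa/A$, so $\mathbb E[\,|s_t(g^*)|\mid\mathcal F_t]\ge\kappa/A$. By (10) and (17), except with probability $e^{-L}$, the number of such steps is at most

$$\frac A\kappa(K+4L)\le\frac{2AK}\kappa.$$

Each step of an expedition is its last with conditional probability $1/H$. Apply (10) to the indicators of last steps. Except with probability $e^{-L}$, the number of expedition steps is at most

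$$H(2K+4L)\le3HK\le\frac{AK}\kappa.$$

Together these give $\sum_t\chi_t\le3AK/\kappa$. The total failure probability is at most $\frac56\delta_0+3e^{-L}\le\delta_0$. ∎
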